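# The Price of Proper Exploration: Minimax Regret of On-Policy RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Online value-incentivized preference optimization (VPO) maintains a single policy, the KL-regularized optimum of a linear reward model, and draws both answers of each comparison from it. Its regret guarantee is $\widetilde O(e^{2C+C/\beta}\sqrt{dT})$, where $d$ is the dimension, $C$ bounds the parameter norm and $\beta$ is the KL coefficient. We determine how far any learner that collects data in this way can improve on this guarantee. For fixed $C$, large $d$, $\beta\le d^{-2}$ and every horizon polynomial in $1/\beta$, the minimax regret is
$$\Theta\Big(\frac{d^2}{\beta}\log\Big(1+\frac{\beta T}{d^2}\Big)\Big).$$
The dependence on $C$ is $e^{2C}$, up to a factor $C^2$. The exponential in $1/\beta$ can therefore be removed without changing the protocol, but every such learner has linear regret for its first $e^{2C}d^2/\beta$ rounds. A learner that may mix two policies has regret $O(Ce^Cd\sqrt T)$ for every $\beta$.

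The lower bound uses a tree of random spherical codes and shows that adaptive queries cannot exploit the discreteness of a random code. The upper bound comes from optimal design over policies, with convex weights in place of elimination.

## 1 Introduction

A common form of online reinforcement learning from human feedback (RLHF) samples two answers from the current model, asks which is better, and updates the model. Online direct preference optimization (Guo et al., 2024) works this way. So does VPO (Cen et al., 2024), which explores by adding a value term to the training loss and leaves the sampling step unchanged. We call a learner *proper* if both answers always come from one policy in its model class.

For linear rewards, Theorem 1 of Cen et al. (2024) assumes that the true parameter and all iterates have norm at most $C$. It bounds the regret of VPO by
$$\widetilde O\big(e^{2C+C/\beta}\sqrt{\kappa dT}\big), \tag{1}$$
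where $\kappa\ge1$ is the largest density ratio between a calibration policy and the reference policy. This bound is informative only after $e^{2C/\beta}$ rounds. Li and Yan (2025) showed that VPO can indeed stall for an exponentially long time. Their remedy, like the earlier method of Xie et al. (2024), draws the two answers from different policies. This leaves open whether the difficulty comes from the VPO objective or from the way the data are collected:

> *What is the smallest regret that any proper learner can achieve under the assumptions of (1)?*

### 1.1 Our contributions

The answer is governed by the horizon
$$T_\star:=e^{2C}d^2/\beta .$$

**(i)** For $\beta\lesssim1/d$, every proper learner has worst-case regret $\Omega\big(T_\star\log(1+\min\{T/T_\star,\,1/(\beta d)\})\big)$ (Theorem 1). This covers every training objective, every schedule for the value incentive and every calibration policy, with unlimited computation.

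**(ii)** An explicit proper learner has expected regret $O\big(C^2T_\star\log(1+T/T_\star)\big)$ for all $T$, with no coverage assumption (Theorem 2). Hence the best possible coefficient of $\sqrt T$ in (1) is $e^Cd/\sqrt\beta$, up to a factor $C^2$.

**(iii)** We identify which restrictions cause the cost. Regret stays linear for $\Omega(d^2/\beta)$ rounds if the learner's ball is enlarged by any constant factor, and for $\Omega(d/\beta)$ rounds if its parameters are unbounded (Theorem 3). Mixing two policies removes the dependence on $\beta$ (Proposition 1). For nonconvex parameter sets, the factor $e^{C/\beta}$ in (1) is necessary (Proposition 2).

### 1.2 Related work

**Exploration in online RLHF.** The exponential lower bounds of Xie et al. (2024, Proposition 2.1) and Li and Yan (2025) concern particular algorithms. Guarantees without the exponential have used a second sampling policy or a design outside the policy class (Xiong et al., 2024; Xie et al., 2024; Li and Yan, 2025; Kim et al., 2026; Nan et al., 2026). Greedy sampling has logarithmic regret with a factor exponential in $1/\beta$ (Wu et al., 2025). Kim et al. (2026) also analyze fully on-policy training, in terms of a coverage coefficient that can be exponentially large. Foster et al. (2025), whose term "proper" we borrow, prove a computational barrier for proper exploration with scalar rewards. The barrier here is statistical.

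**KL-regularized bandits.** With scalar rewards, optimistic bonuses give regret $\widetilde O(d^2/\beta)$ (Zhao et al., 2025). The lower bounds we know of are linear in the metric entropy (Zhao et al., 2024) or in the number $K$ of arms. In particular, Ji et al. (2026) show that the regret is $\widetilde\Theta(\sqrt{KT})$ up to time $K/\beta^2$ and $\Omega(K\beta^{-1}\log(\beta^2T/K))$ afterwards. Proper learners have no such $\sqrt T$ regime. To our knowledge, Theorem 1 is the first lower bound of order $d^2/\beta$ for arbitrarily small $\beta$, and Theorem 2 is the first guarantee for this protocol that is polynomial in $1/\beta$ without a coverage assumption.

**Techniques.** The $d^2$ cost of learning a direction is familiar from linear bandits on the sphere (Rusmevichientong and Tsitsiklis, 2010; Chen et al., 2024). We need it for a well-separated finite set. We bound mutual information by a log-Sobolev inequality, as in Aras et al. (2019), and pass to a random code in the spirit of soft covering (Wyner, 1975). A ridge-function expansion in the style of Barron (1993) makes this passage uniform over adaptive learners.

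The algorithm builds on phased elimination with optimal design (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020). Exploring poor candidates at a reduced rate follows Agarwal et al. (2014). Intermediate policies appear in the analysis of Zhao et al. (2024) and in the sampler of Feng et al. (2025).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(R)$ for the ball of radius $R$ in $\mathbb R^d$, and $\|u\|_M^2=u^\top Mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The logistic function $\sigma$ satisfies
$$\tfrac14e^{-|s|}\le\sigma'(s)\le e^{-|s|},\qquad e^{-|t|}\le\sigma'(s+t)/\sigma'(s)\le e^{|t|}. \tag{2}$$

**Rewards and preferences.** An *instance* consists of a prompt distribution $\rho$, a finite answer set for each prompt, a positive reference policy $\pi_{\rm ref}$, and features $\phi(x,y)\in\mathbb B(1)$. The learner knows the instance. The reward is $r^\star=\langle\phi,\theta^\star\rangle$ for an unknown $\theta^\star\in\mathbb B(C)$. Answer $y_1$ is preferred to $y_2$ with probability $\sigma(r^\star(x,y_1)-r^\star(x,y_2))$.

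**RL fine-tuning.** The value of a policy is
$$J(r,\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r(x,y)]-\beta\,\mathbb E_{x\sim\rho}\,\mathsf{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$
For $r=\langle\phi,\theta\rangle$ it is maximized by $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\langle\phi(x,y),\theta\rangle/\beta}$. The suboptimality of $\pi$ is
$$\mathsf{Gap}(\pi):=J(r^\star,\pi_{\theta^\star})-J(r^\star,\pi)=\beta\,\mathbb E_{x\sim\rho}\,\mathsf{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\theta^\star}(\cdot|x)\big). \tag{3}$$

**Proper learners.** In round $t$, a *proper learner of radius $R$* picks $\theta^{(t)}\in\mathbb B(R)$ as a randomized function of the past. A prompt $x^{(t)}\sim\rho$ is then drawn, followed by two independent answers from $\pi_{\theta^{(t)}}(\cdot|x^{(t)})$. The learner sees the prompt, the answers and the preference. Its regret is
$$\mathsf{Regret}(T)=\sum_{t=1}^T\mathsf{Gap}(\pi_{\theta^{(t)}}).$$
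Unless stated otherwise $R=C$, as in (1). The minimax regret is
$$\mathfrak R(T):=\sup_{\text{instance}}\ \inf_{\text{proper learner}}\ \sup_{\theta^\star\in\mathbb B(C)}\mathbb E\,\mathsf{Regret}(T).$$

## 3 Minimax Regret of Proper Learners

### 3.1 General framework

Let $F(\theta)=\beta\,\mathbb E_x\log\sum_y\pi_{\rm ref}(y|x)e^{\langle\phi(x,y),\theta\rangle/\beta}$ be the optimal value of the reward $\langle\phi,\theta\rangle$. This is the function that VPO adds to the log-likelihood. Let $\Sigma(\theta)=\mathbb E[zz^\top]$, where $z=\phi(x,y_1)-\phi(x,y_2)$, $x\sim\rho$, and both answers are drawn from $\pi_\theta$. Differentiating gives
$$\nabla F(\theta)=\mathbb E_{\rho,\pi_\theta}[\phi],\qquad \Sigma(\theta)=2\beta\,\nabla^2F(\theta).$$
For $a,b\in\mathbb B(C)$ define
$$W(a,b):=\langle\nabla F(a)-\nabla F(b),a-b\rangle=\frac1{2\beta}\int_0^1\|a-b\|^2_{\Sigma(b+s(a-b))}\,ds. \tag{4}$$
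Since $F$ is convex and $\|\nabla F\|\le1$, every $\theta\in\mathbb B(C)$ satisfies
$$\mathsf{Gap}(\pi_\theta)=F(\theta^\star)-F(\theta)-\langle\nabla F(\theta),\theta^\star-\theta\rangle\le W(\theta,\theta^\star)\le4C. \tag{5}$$

Thus the curvature of $F$ controls both regret and information, and information carries an extra factor $\beta$. The upper bound uses the fact that a large gap forces curvature somewhere between $\theta$ and $\theta^\star$. The lower bound arranges the curvature so that each policy measures essentially one direction.

### 3.2 Lower bound: construction and theory

**Theorem 1.** *There are universal constants $c_0,d_0>0$ such that, if $d\ge d_0$, $1\le C\le d$ and $\beta\le c_0/d$, then for every $T\ge1$,*
$$\mathfrak R(T)\gtrsim T_\star\log\Big(1+\min\Big\{\frac T{T_\star},\frac1{\beta d}\Big\}\Big).$$
*The hard instance satisfies $\mathbb E_{\rho,\pi_{\rm ref}}[\phi]=0$.*

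By the last property, every linear reward meets the calibration assumption of Cen et al. (2024) with calibration policy $\pi_{\rm ref}$, and $\kappa=1$.

To see the idea, place $e^{\Omega(d)}$ disjoint caps on the ball, one for each answer, and add a default answer. A policy prefers an answer to the default when its parameter lies deep enough in that answer's cap. The required depth varies with the prompt, so two sampled answers differ with probability only $O(\beta)$. When they differ, the label measures $\theta^\star$ in one direction. Finding the correct cap takes $d^2$ such measurements, or $e^{2C}d^2$ if the rewards being compared differ by about $2C$. Repeating the construction inside each cap produces the logarithm.

The main difficulty is the count $d^2$. The candidates form a finite set known to the learner, which might use that knowledge to search faster. Lemma 1 shows that for a random code it cannot. The proof of Theorem 1 is in Appendix A.1.

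### 3.3 Upper bound: algorithm and theory

Let $\Theta\subseteq\mathbb B(C)$ be any known closed convex set containing $\theta^\star$. It may be the whole ball, or its intersection with the calibration constraint of VPO. The algorithm keeps a convex weight $h_k\ge1$ on $\Theta$, which is large at parameters that fit the data poorly. No parameter is discarded, so the learner recovers from an unlucky phase. This avoids the extra logarithm that a union bound would introduce.

---

**Algorithm 1: Weighted design for proper online RLHF**

**Initialization:** $h_1\equiv1$, $\gamma=25600\,C^2e^{2C}d$, and $n_k=2^{k-1}\lceil T_\star\rceil$.

**For** $k=1,2,\dots$:

1. Find a distribution $\nu_k$ on $\Theta$ such that, for all $\theta\in\Theta$,
$$\frac{\Sigma(\theta)}{h_k(\theta)}\preceq d\;\mathbb E_{\theta'\sim\nu_k}\Big[\frac{\Sigma(\theta')}{h_k(\theta')}\Big].$$
2. Let $q_k$ be the following law: draw $\theta\sim\nu_k$, keep it with probability $1/h_k(\theta)$, and otherwise replace it by a minimizer of $h_k$. Set $\Sigma_k=\mathbb E_{\theta\sim q_k}\Sigma(\theta)$.
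3. For $n_k$ rounds, draw a fresh $\theta^{(t)}\sim q_k$ and sample both answers from $\pi_{\theta^{(t)}}$.
4. Let $\widehat\theta_k$ maximize the likelihood of these $n_k$ labels over $\Theta$. Set
$$Q_k(\theta)=\frac{n_k}\gamma\|\theta-\widehat\theta_k\|_{\Sigma_k}^2,\qquad h_{k+1}=e^{Q_k}\Big(1+\frac{h_k}4\Big).$$

---

The distribution in the first step exists by Lemma 2.

**Theorem 2.** *For all $d\ge1$, $C\ge1$, $\beta\le1$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathsf{Regret}(T)\lesssim C^2\,T_\star\log(1+T/T_\star).$$

The proof is in Appendix B.1. The two theorems together answer the question of the introduction.

**Corollary 1.** *Under the conditions of Theorem 1, for any $p\ge1$ and $T\le T_\star(\beta d)^{-p}$,*
$$\frac1p\,T_\star\log\Big(1+\frac T{T_\star}\Big)\lesssim\mathfrak R(T)\lesssim C^2\,T_\star\log\Big(1+\frac T{T_\star}\Big).$$
*Moreover,*
$$\frac{e^Cd}{\sqrt\beta}\lesssim\sup_{T\ge1}\frac{\mathfrak R(T)}{\sqrt T}\lesssim C^2\,\frac{e^Cd}{\sqrt\beta}.$$

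The first display follows from $\log(1+x^p)\le p\log(1+x)$. For the second, take $T=\lceil T_\star\rceil$ in Theorem 1 and use $\log(1+x)\le\sqrt x$ in Theorem 2.

## 4 Variants of the Protocol

**Larger parameters.** The caps in Theorem 1 use the boundary of the ball. The linear phase does not depend on the two radii being equal.

**Theorem 3.** *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\beta\le c/\log d$ and $R\in[1,\infty]$, and put*
$$T_R=c\,\frac d\beta\,\max\Big\{1,\ \frac{\min\{d/R^2,\,1/\beta\}}{\log(2R)}\Big\}.$$
*There are an instance and a prior on unit vectors $\theta^\star$ such that any policy computed from at most $T_R$ rounds of a proper learner of radius $R$ has expected gap at least $1/16$. In particular, $\mathbb E\,\mathsf{Regret}(T)\ge\min\{T,T_R\}/16$.*

The computed policy need not be log-linear, so this is also a lower bound on sample complexity. The proof is in Appendix A.3.

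**Mixtures of two policies.** Guarantees of order $d\sqrt T$ are known when the two answers may come from different policies (Xiong et al., 2024; Xie et al., 2024). For comparison with Theorem 1, Appendix B.3 proves the following version in our setting.

**Proposition 1.** *Suppose that the learner may deploy any mixture $\frac12(\pi_a+\pi_b)$ with $a,b\in\Theta$, drawing both answers independently from it. For $C\ge1$ and every $\beta>0$, it can achieve expected regret $O(Ce^Cd\sqrt T)$.*

At $T\asymp T_\star$, properness therefore multiplies the regret by $\Omega(1/(C\sqrt\beta))$.

**Nonconvex classes.** Theorem 2 needs the segment in (4) to lie in $\Theta$. A small example, similar to those of Xie et al. (2024) and Li and Yan (2025), shows that this is essential.

**Proposition 2.** *Let $d=1$ and $C\ge1\ge\beta$, and require $\theta^\star$ and all $\theta^{(t)}$ to lie in $\{-C,C\}$. On some instance, every proper learner has worst-case expected regret $\gtrsim e^{C/\beta}\sqrt T$ at $T=\lfloor e^{2C/\beta}/4\rfloor$.*

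*Proof.* Take one prompt, two answers with features $\pm1$, a uniform reference policy, and a uniform sign for $\theta^\star$. Under either policy the answers differ with probability at most $2e^{-2C/\beta}$. With probability at least $1/2$ they agree in all rounds before $t\le T$. On that event $\theta^{(t)}$ is independent of $\theta^\star$. Hence $\theta^{(t)}=-\theta^\star$ with probability at least $1/4$, and the gap is then $2C\tanh(C/\beta)\ge1$. The regret is at least $T/4$. ∎

## 5 Conclusion and Discussion

In the protocol of VPO, the factor $e^{2C+C/\beta}\sqrt{\kappa d}$ in (1) can be reduced to $e^Cd/\sqrt\beta$ and no further, up to a factor $C^2$. The optimal regret is linear until $T_\star$ and at most logarithmic afterwards.

Some gaps remain. For horizons beyond those of Corollary 1, our bounds differ by up to a logarithmic factor. For $1/d\ll\beta\lesssim1/\log d$ and $C=1$, the linear phase lasts between order $d/\beta^2$ and order $d^2/\beta$ rounds. The lower bounds count rounds, as regret does, and do not count labels for a learner that declines to query uninformative pairs. Finally, Algorithm 1 uses expectations over $\rho$, as the VPO objective does, and we do not claim that it is computationally efficient.

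## References

- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Cen, S., Mei, J., Goshvadi, K., Dai, H., Yang, T., Yang, S., Schuurmans, D., Chi, Y., and Dai, B. (2024). Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320.
- Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
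- Feng, Y., et al. (2025). PILAF: Optimal human preference sampling for reward modeling. *ICML*.
- Foster, D., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Guo, S., et al. (2024). Direct language model alignment from online AI feedback. arXiv:2402.04792.
- Ji, K., Zhao, Q., Zhao, H., Di, Q., and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Kim, J., Yun, J., Lee, J. D., and Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, G. and Yan, Y. (2025). Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633.
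- Mueller, C. and Weissler, F. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48.
- Nan, T., Li, X., Kroer, C., and Lin, T. (2026). Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382.
- Rusmevichientong, P. and Tsitsiklis, J. (2010). Linearly parameterized bandits. *Math. Oper. Res.* 35.
- Wu, D., Shi, C., Yang, J., and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Xie, T., Foster, D., Krishnamurthy, A., Rosset, C., Awadallah, A., and Rakhlin, A. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Xiong, W., et al. (2024). Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. *ICML*.
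- Zhao, H., Ye, C., Gu, Q., and Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.
- Zhao, H., Ye, C., Xiong, W., Gu, Q., and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

## Appendix A. Analysis for the lower bounds

Let $\mu$ be the uniform law on the sphere $S^{n-1}$. We use four standard facts.

**(F1)** For $w\sim\mu$ and a unit vector $u$, $\mathbb Ee^{\lambda\langle w,u\rangle}\le e^{\lambda^2/(2n)}$. Hence $\mathbb P(\langle w,u\rangle>s)\le e^{-ns^2/2}$ for $s\ge0$.

**(F2)** (Mueller and Weissler, 1982.) If $f$ is smooth on $S^{n-1}$ and $\int e^fd\mu=1$, then
$$\int fe^fd\mu\le\frac1{2(n-1)}\int\|\nabla f\|^2e^fd\mu.$$

**(F3)** (Ledoux and Talagrand, 1991.) For i.i.d. $X_1,\dots,X_K$ and independent uniform signs $\varepsilon_j$, let $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1K\sum_j\varepsilon_jf(X_j)$. Then
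$$\mathbb E\sup_{f\in\mathcal F}\Big[\mathbb Ef-\frac1K\sum_jf(X_j)\Big]\le2\,\mathrm{Rad}(\mathcal F).$$
Also $\mathrm{Rad}(\varphi\circ\mathcal F)\le M\,\mathrm{Rad}(\mathcal F)$ for every $M$-Lipschitz function $\varphi$.

**(F4)** By data processing, $\mathsf{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$ for every event $E$.

Both lower bounds reduce to the following identification problem. Fix *codewords* $w_1,\dots,w_K\in S^{n-1}$ and a smooth 1-Lipschitz map $G$ from $S^{n-1}$ into the unit ball of a Euclidean space. An index $j^\star$ is uniform on $[K]$.

An *experiment* makes a fixed finite number of queries $(a_t,u_t)$, with $a_t\in\mathbb R$ and $\|u_t\|\le2$. It observes $b_t\in\{\pm1\}$, where
$$\mathbb P(b_t=1\mid\text{past},j^\star)=\sigma\big(a_t+\langle u_t,G(w_{j^\star})\rangle\big),$$
and then outputs a guess $\widehat j$. Its choices may depend on $G$, the codewords, earlier outcomes, and randomness independent of $j^\star$. Its *energy* is $\mathcal E=\sum_t\sigma'(a_t)\|u_t\|^2$.

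**Lemma 1.** *Let $n$ exceed a universal constant, let $K\ge n^5$, and set $B=10^{-3}n\log K$. There is a function $\eta=\eta(G;w_1,\dots,w_K)\ge0$ such that every experiment satisfies*
$$\mathbb P(\widehat j=j^\star,\ \mathcal E\le B)\le\eta.$$
*For every fixed $G$, we have $\mathbb E\eta\le1/20$ when the codewords are i.i.d. from $\mu$.*

The proof is in Appendix A.2.

### A.1 Proof of Theorem 1

Set
$$n=d-1,\qquad K=\lfloor e^{n/20}\rfloor,\qquad \epsilon_k=900^{-k},\qquad \delta_k=\sqrt{\epsilon_k/C},$$
so that $\delta_{k+1}=\delta_k/30$. For large $d_0$, Lemma 1 applies with $B\asymp d^2$.

Write $X=1/(\beta d)\ge1/c_0$, and let $L$ be the largest integer with $\epsilon_L\ge X^{-1/2}$. For small $c_0$ we have $L\asymp\log(1+X)$ and
$$\frac{\epsilon_L}{400\beta}\ \ge\ \frac{d\sqrt X}{400}\ \ge\ 6d\log X\ \ge\ L\log K+2C+\log\frac1{\beta\epsilon_L^2}.$$
The last inequality uses $L\le\log X$, $\log K\le d$, $C\le d$ and $1/(\beta\epsilon_L^2)\le dX^2$. Consequently, for $1\le k\le L$,
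$$\omega_k:=K^Le^{-\epsilon_k/(200\beta)}\le\min\Big\{\tfrac14e^{-\epsilon_k/(400\beta)},\ \beta e^{-2C}\epsilon_L^2\Big\}. \tag{6}$$

**Step 1: a tree of caps.** Independently for each $k\in[L]$, draw a codebook $w^k_1,\dots,w^k_K$ i.i.d. from $\mu$, conditioned on all pairwise distances being at least 1. By (F1), this event has probability at least $1-K^2e^{-n/8}\ge1/2$. We keep the codebooks fixed until Step 6.

For $\zeta\in\mathbb R^n$ with $\|\zeta\|\le1/2$, let $\Lambda(\zeta)=(\sqrt{1-\|\zeta\|^2},\zeta)\in S^{d-1}$. This map multiplies distances by a factor in $[1,2/\sqrt3]$. The *nodes of depth $k$* are
$$v=\Lambda\Big(\sum_{i\le k}\delta_iw^i_{j_i}\Big),\qquad (j_1,\dots,j_k)\in[K]^k.$$
They form a tree under extension of index sequences, with root $e_0=\Lambda(0)$. Summing geometric series gives two properties:

- Every descendant of a node of depth $k\ge0$ is within $2\delta_{k+1}$ of it.
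- Distinct nodes of depth $k$ are at least $\delta_k/2$ apart. Indeed, if their indices first differ at $i\le k$, their distance is at least $\delta_i(1-2/29)$.

For $\theta\in\mathbb B(C)$, put $g_v(\theta)=\sqrt{2-2\langle v,\theta\rangle/C}$. This is the distance in $\mathbb R^{d+1}$ between $(v,0)$ and $(\theta/C,\sqrt{1-\|\theta\|^2/C^2})$. For $v$ of depth $k\ge1$, define its *cap* by $g_v\le\delta_k/5$ and its *core* by $g_v<\delta_k/10$. Its *shell* is the cap minus the core.

By the triangle inequality, caps of equal depth are disjoint. The cap of any strict descendant of $v$ lies in the core of $v$, because $(2+\frac15)\delta_{k+1}<\delta_k/10$. Hence the nodes whose caps contain $\theta$ form a path starting at depth 1, possibly empty, and $\theta$ lies in the core of all but possibly the last. In particular, $\theta$ lies in at most one shell. We call the corresponding node $v(\theta)$ when it exists.

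**Step 2: the instance.** For each $k\in[L]$, with probability $\epsilon_k$ the prompt is $x=(k,s)$, with $s$ uniform on $[2,3]$. Its answers are a default answer $0$ and the nodes of depth $k$. With $c_v=\langle v,e_0\rangle\in[\frac12,1]$, set
$$\phi(x,0)=-e_0,\qquad\phi(x,v)=2c_vv-e_0,\qquad\beta\log\frac{\pi_{\rm ref}(v|x)}{\pi_{\rm ref}(0|x)}=c_v\Big(\frac{s\epsilon_k}{100}-2C\Big).$$
These features are unit vectors. The remaining probability, which exceeds $1/2$, goes to a prompt with a single answer. We choose its feature in $\mathbb B(1)$ so that $\mathbb E_{\rho,\pi_{\rm ref}}[\phi]=0$.

Since $\langle\phi(x,v)-\phi(x,0),\theta\rangle=c_vC(2-g_v(\theta)^2)$, we have
$$\log\frac{\pi_\theta(v|x)}{\pi_\theta(0|x)}=\frac{c_v}\beta\Big(\frac{s\epsilon_k}{100}-Cg_v(\theta)^2\Big). \tag{7}$$
This is at least $\epsilon_k/(200\beta)$ in the core of $v$, and at most $-\epsilon_k/(200\beta)$ outside its cap. At a prompt of level $k$, the policy $\pi_\theta$ therefore puts mass at least $1-\omega_k$ on:

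- the answer $0$, if $\theta$ is in no cap of depth $k$;
- the answer $v$, if $\theta$ is in the core of a node $v$ of depth $k$;
- the pair $\{0,v\}$, if $\theta$ is in the shell of a node $v$ of depth $k$.

Draw $j_1^\star,\dots,j_L^\star$ independently and uniformly from $[K]$. Let $v_0^\star=e_0,v_1^\star,\dots,v_L^\star$ be the corresponding path, and set $\theta^\star=Cv_L^\star$. Then $\theta^\star$ is in the core of every $v_k^\star$ with $k\ge1$.

Let $m(\theta)$ be the first $k\ge1$ such that $\theta$ is outside the cap of $v_k^\star$, or $L+1$ if there is none. Write $m_t=m(\theta^{(t)})$.

**Step 3: regret and comparisons in one round.** Suppose $m=m(\theta)\le L$. At every prompt of level $m$, the event $\{y\ne v_m^\star\}$ has probability at least $1/2$ under $\pi_\theta$ and at most $\omega_m$ under $\pi_{\theta^\star}$. By (3), (F4) and (6),
$$\mathsf{Gap}(\pi_\theta)\ge\beta\epsilon_m\Big(\frac12\log\frac1{\omega_m}-\log2\Big)\ge\frac{\epsilon_m^2}{800}. \tag{8}$$

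Now let $\theta\in\mathbb B(C)$ be arbitrary. Call a comparison of distinct answers *regular* if the answers are $0$ and $v(\theta)$, and *irregular* otherwise. By Step 2 and (6),
$$\mathbb P(\text{irregular})\le2\beta e^{-2C}\epsilon_L^2. \tag{9}$$
Suppose $v=v(\theta)$ exists and has depth $k$. The product $\pi_\theta(0|x)\pi_\theta(v|x)$ is at most $\sigma'$ evaluated at (7). Integrating over $s$ and using $\int_{\mathbb R}\sigma'=1$ gives
$$\mathbb P(\text{regular})\le\epsilon_k\cdot2\cdot\frac{100\beta}{c_v\epsilon_k}\le400\beta. \tag{10}$$
Each of $v(\theta)$ and $v_L^\star$ equals or descends from $v^\star_{m(\theta)-1}$. Therefore
$$\|v(\theta)-v_L^\star\|\le4\delta_{m(\theta)}. \tag{11}$$

**Step 4: isolating one level.** Fix $k\in[L]$ and condition on all $j_i^\star$ with $i\ne k$. Define
$$\zeta_0=\sum_{i\ne k}\delta_iw^i_{j_i^\star},\qquad o=\Lambda(\zeta_0),\qquad\chi(w)=\frac{\Lambda(\zeta_0+\delta_kw)-o}{2\delta_k},\qquad G=\tfrac13\big(\chi,\|\chi\|^2\big).$$
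The map $\chi$ is smooth, 1-Lipschitz and bounded in norm by 1, so the same holds for $G$. Neither depends on the $k$-th codebook.

At $w=w^k_{j_k^\star}$ we have $v_L^\star=o+2\delta_k\chi(w)$. Since $o$ and $v_L^\star$ are unit vectors, $\langle o,\chi(w)\rangle=-\delta_k\|\chi(w)\|^2$. Hence, for a node $v$ of any depth,
$$r^\star(x,v)-r^\star(x,0)=a_v+\langle u_v,G(w)\rangle,$$
where
$$a_v=2c_vC\langle v,o\rangle,\qquad u_v=12c_vC\delta_k\,(v-o,\,-\delta_k).$$
Both $v$ and $o$ are within $2\delta_1$ of $e_0$. This gives
$$\|u_v\|\le60C\delta_1^2<1,\qquad a_v\ge2C(1-2\delta_1^2)(1-8\delta_1^2)\ge2C-1.$$
Set $(a_0,u_0)=(0,0)$. A comparison of distinct answers $y_1,y_2$ is then the query $(a_{y_1}-a_{y_2},u_{y_1}-u_{y_2})$, and a comparison of identical answers is the zero query. Given $\theta^{(t)}$, the prompt and answers are independent of $\theta^\star$. Thus running the learner is an experiment for $j_k^\star$.

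Identical answers contribute no energy, and an irregular comparison contributes at most 1. For a regular comparison, (2) gives $\sigma'(a_v)\le e^{1-2C}$. Moreover, (11) and $\|v_L^\star-o\|\le2\delta_k$ give
$$\|u_v\|\le12C\delta_k(4\delta_{m_t}+3\delta_k)\le84\sqrt{\epsilon_k\,\epsilon_{\min(m_t,k)}}.$$
By (9) and (10), the expected energy of round $t$, given $\theta^{(t)}$ and $\theta^\star$, is at most
$$10^7\,\beta e^{-2C}\,\epsilon_k\,\epsilon_{\min(m_t,k)}. \tag{12}$$

**Step 5: the cost of each level.** Choose a universal $c_1>0$ such that $2\cdot10^7c_1d^2\le B/4$. Define
$$T_k=\min\big\{T,\lfloor c_1T_\star/\epsilon_k^2\rfloor\big\},\qquad A_k=\sum_{t\le T_k}\mathbb E\big[\epsilon_k\epsilon_{m_t}\mathbf 1\{m_t\le k\}\big],$$
where expectations now include all the indices $j_i^\star$. Let $\eta_k$ be the average of $\eta(G;w_1^k,\dots,w_K^k)$ over $(j_i^\star)_{i\ne k}$. It depends only on the codebooks. We claim that
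$$A_k\ge(3/4-\eta_k)\,\epsilon_k^2T_k. \tag{13}$$

This is immediate if $A_k>\epsilon_k^2T_k$. Otherwise, (12) bounds the expected energy of the first $T_k$ rounds by
$$10^7\beta e^{-2C}(A_k+\epsilon_k^2T_k)\le2\cdot10^7c_1d^2\le B/4.$$
For $t\le T_k$, guess the last index of the depth-$k$ node whose cap contains $\theta^{(t)}$, and guess arbitrarily if there is none. This guess is correct whenever $m_t>k$. Lemma 1 and Markov's inequality give $\mathbb P(m_t>k)\le\eta_k+1/4$. Since $\epsilon_{m_t}\ge\epsilon_k$ when $m_t\le k$, this proves (13).

**Step 6: summing over levels.** We have $\sum_{k\ge m}\epsilon_k\le2\epsilon_m$. By (8),
$$\sum_{k=1}^LA_k\le2\sum_{t\le T}\mathbb E\big[\epsilon_{m_t}^2\mathbf 1\{m_t\le L\}\big]\le1600\,\mathbb E\,\mathsf{Regret}(T).$$
The conditioning in Step 1 at most doubles the expectation in Lemma 1. So $\mathbb E\eta_k\le1/10$ over the draw of the codebooks. Fix codebooks with $\sum_k\eta_k\epsilon_k^2T_k\le\frac1{10}\sum_k\epsilon_k^2T_k$. For large $d_0$ we have $c_1T_\star\ge1$, so by (13) every proper learner satisfies
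$$\mathbb E\,\mathsf{Regret}(T)\gtrsim\sum_{k=1}^L\epsilon_k^2T_k\gtrsim\sum_{k=1}^L\min\{900^{-2k}T,\ T_\star\}.$$

If $T\le900^2T_\star$, the first term is $\gtrsim T\ge T_\star\log(1+T/T_\star)$. Otherwise, the first $\min\{L,\lfloor\log(T/T_\star)/(2\log900)\rfloor\}$ terms all equal $T_\star$. In both cases the sum is $\gtrsim T_\star\min\{L,\log(1+T/T_\star)\}$. Since $L\asymp\log(1+1/(\beta d))$, the theorem follows. ∎

### A.2 Proof of Lemma 1

Fix the codewords and an experiment. By conditioning on its randomness, we may assume that it is deterministic. Replace the first query that would take the energy above $B$, and all later queries, by zero. This changes nothing on $\{\mathcal E\le B\}$. It therefore suffices to bound $\mathbb P(\widehat j=j^\star)$ when $\mathcal E\le B$ always holds.

An outcome sequence $\tau=(b_t)$ determines all queries and the guess. For $\xi$ in the unit ball, define
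$$\mathcal L_\tau(\xi)=\prod_t\sigma\big(b_t(a_t+\langle u_t,\xi\rangle)\big),\qquad P_\tau=\int\mathcal L_\tau\circ G\,d\mu,\qquad f_\tau=\log(\mathcal L_\tau/P_\tau).$$
Let $\overline{\mathbb P}$ be the law of $(w,\tau)$ when the same experiment is run with $w\sim\mu$ in place of $w_{j^\star}$. Put $M=K^{1/4}$.

**Step 1: the continuous prior.** Under the law $\tau\mapsto\mathcal L_\tau(\xi)$, the score $\nabla f_\tau(\xi)$ is a sum of martingale differences. Their conditional second moments are $\sigma'(a_t+\langle u_t,\xi\rangle)\|u_t\|^2$. By (2), each is at most $8\sigma'(a_t)\|u_t\|^2$. Thus
$$\sum_\tau\mathcal L_\tau(\xi)\,\|\nabla f_\tau(\xi)\|^2\le8B. \tag{14}$$
Apply (F2) to each $f_\tau\circ G$, multiply by $P_\tau$ and sum. Since $G$ is 1-Lipschitz, this gives $\overline{\mathbb E}f_\tau(G(w))\le8B/n$. The negative part of $f_\tau(G(w))$ has mean at most $1/e$, because $se^{-s}\le1/e$. Markov's inequality now yields
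$$\overline{\mathbb P}\big(f_\tau(G(w))>\log M\big)\le0.032+2/\log K. \tag{15}$$

**Step 2: typical log-likelihoods lie in a small class.** Call $\tau$ *good* if $\|\nabla f_\tau(\xi)\|\le B$ at some point $\xi$ of the unit ball. By (14),
$$\overline{\mathbb P}(\tau\text{ is not good})\le8/B. \tag{16}$$
The Hessian of $f_\tau$ has operator norm at most $8B$ on the ball. So $\|\nabla f_\tau\|\le17B$ there when $\tau$ is good. Since $\int e^{f_\tau\circ G}d\mu=1$, the function $f_\tau$ vanishes somewhere in the ball, and then $|f_\tau(0)|\le17B$.

Define the following classes of functions on the ball, with closure taken in the uniform norm:
$$\mathcal N=\big\{\xi\mapsto\pm(\langle u,\xi\rangle-s)_+:\ \|u\|\le1,\ |s|\le1\big\},\qquad\mathcal F=70B\cdot\overline{\rm conv}\,\mathcal N.$$
We claim that $f_\tau\in\mathcal F$ for every good $\tau$. For $\psi\in C^2[-1,1]$, Taylor's formula reads
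$$\psi(y)=\psi(0)+\psi'(0)y+\int_0^1\big[\psi''(s)(y-s)_++\psi''(-s)(-y-s)_+\big]\,ds.$$
For each $u_t\ne0$, apply it to $\psi_t(y)=\log\sigma(b_t(a_t+\|u_t\|y))$ at $y=\langle u_t,\xi\rangle/\|u_t\|$. Since $|\psi_t''|\le8\sigma'(a_t)\|u_t\|^2$, the integral terms combine elements of $\mathcal N$ with total weight at most $16B$. The constant $f_\tau(0)$ needs weight at most $17B$. The linear term $\langle\nabla f_\tau(0),\xi\rangle$ needs weight at most $34B$. As $0\in\mathcal N$, the claim follows.

The class $\mathcal F$ depends on neither the experiment nor the codewords.

**Step 3: passing to the code.** Let $\xi_j=G(w_j)$ and $\varphi(s)=\min\{e^s,M\}$, which is $M$-Lipschitz. Define
$$\Gamma=\sup_{f\in\mathcal F}\Big[\int\varphi(f\circ G)\,d\mu-\frac1K\sum_{j=1}^K\varphi(f(\xi_j))\Big]\ge0.$$
The affine functions $\langle u,\cdot\rangle-s$ in the definition of $\mathcal N$ have Rademacher complexity at most $2/\sqrt K$. Taking positive parts does not increase it, and allowing both signs at most doubles it. Taking the closed convex hull does not change it. By (F3), i.i.d. codewords therefore satisfy
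$$\mathbb E\Gamma\le2M\cdot70B\cdot\frac4{\sqrt K}\le K^{-1/20}\log K,$$
where we used $n\le K^{1/5}$.

For any fixed codewords and experiment,
$$\begin{aligned}
\mathbb P(\widehat j\ne j^\star)&=\sum_\tau P_\tau\,\frac1K\sum_{j\ne\widehat j(\tau)}e^{f_\tau(\xi_j)}\\
&\ge\sum_{\tau\text{ good}}P_\tau\Big[\int\varphi(f_\tau\circ G)\,d\mu-\Gamma-\frac MK\Big]\\
&\ge\overline{\mathbb P}\big(\tau\text{ is good},\ f_\tau(G(w))\le\log M\big)-\Gamma-K^{-3/4}.
\end{aligned}$$
By (15) and (16), we may take
$$\eta=0.032+\frac2{\log K}+\frac8B+K^{-3/4}+\Gamma.$$
Its mean is at most $1/20$ for large $n$. ∎

### A.3 Proof of Theorem 3

**Step 1: the code.** We use Lemma 1 with $n=d$ and $G$ the identity. We seek $K\ge d^5$ codewords, with $\log K\le\min\{d/256,1/(16\beta)\}$, and an integer $\ell\ge1$ such that:

- (a) $\langle w_i,w_j\rangle\le1/4$ for $i\ne j$;
- (b) for each $\theta\in\mathbb B(R)$, at most $\ell$ indices satisfy $\langle w_j,\theta\rangle>1/4$;
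- (c) $\eta\le1/5$.

For i.i.d. codewords, (a) fails with probability at most $K^2e^{-d/32}$ and (c) with probability at most $1/4$. There are two ways to obtain (b).

The first is to take $\ell=K=d^5$. Then (b) is trivial for every $R$, and the bound on $\log K$ holds by the assumptions on $d$ and $\beta$.

The second is to take
$$\ell=\lceil512R^2\rceil,\qquad K=\Big\lfloor\exp\min\Big\{\frac d{256R^2},\frac1{16\beta}\Big\}\Big\rfloor,$$
provided that this $K$ is at least $d^5$. If (b) fails, some $\ell$ codewords have a sum of norm greater than $\ell/(4R)$. That sum has inner product greater than $\ell/(8R)$ with some point of a fixed $1/2$-net of the sphere, of size at most $5^d$. By (F1), this has probability at most
$$K^\ell\,5^d\,e^{-d\ell/(128R^2)}\le5^de^{-2d}.$$
In either case a suitable code exists for large $d$.

If the second choice is unavailable, then $d/R^2\lesssim\log d$. This forces $\log(2R)\gtrsim\log d$, so the maximum in the definition of $T_R$ is $O(1)$. Hence one of the two choices always gives
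$$\frac{\log K}{\log(\ell+2)}\gtrsim\max\Big\{1,\frac{\min\{d/R^2,1/\beta\}}{\log(2R)}\Big\}. \tag{17}$$

**Step 2: the instance.** Put $\lambda=8\log(\ell+2)$. A prompt is $x=(x_0,\dots,x_K)$, with independent coordinates of density $p(s)\propto e^{-\lambda s}$ on $[0,1/8]$. Note that $p(1/8)=\lambda/(\ell+1)$. The answers are $0,\dots,K$, with features $0,w_1,\dots,w_K$, and
$$\pi_{\rm ref}(j|x)\propto\exp\big((x_j+\tfrac12\mathbf 1\{j=0\})/\beta\big).$$
Let $\theta^\star=w_{j^\star}$ with $j^\star$ uniform. By (a), for every prompt,
$$\pi_{\theta^\star}(y\ne j^\star|x)\le Ke^{-3/(8\beta)}\le e^{-1/(4\beta)}. \tag{18}$$

**Step 3: distinct answers are rare.** Fix $\theta\in\mathbb B(R)$ and write $\pi_j=\pi_\theta(j|x)$. Let $S$ consist of $0$ and the indices in (b). Comparing with answer $0$ shows that the answers outside $S$ have total probability at most $Ke^{-1/(8\beta)}\le16\beta$.

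We have $\pi_j(1-\pi_j)=\beta\,\partial\pi_j/\partial x_j$. Integration by parts in $x_j$ gives
$$\mathbb E_x[\partial\pi_j/\partial x_j]\le p(1/8)+\lambda\,\mathbb E_x\pi_j.$$
Summing over $j\in S$, where $|S|\le\ell+1$, we obtain
$$\mathbb P(y_1\ne y_2)=\sum_j\mathbb E_x[\pi_j(1-\pi_j)]\le2\lambda\beta+16\beta\le4\lambda\beta.$$

**Step 4: conclusion.** A comparison is the query $(0,\phi(x,y_1)-\phi(x,y_2))$. Its energy is at most $\mathbf 1\{y_1\ne y_2\}$. Over at most $B/(16\lambda\beta)$ rounds, the energy thus exceeds $B$ with probability at most $1/4$. By (17), $B/(16\lambda\beta)\ge T_R$ when $c$ is small.

Given a policy $\widehat\pi$ computed from these rounds, let $\widehat j$ be its answer to a fresh prompt. Lemma 1 gives $\mathbb P(\widehat j=j^\star)\le1/4+1/5<1/2$. By (3), (F4) and (18),
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge\tfrac18-\beta\log2\ge\tfrac1{16}.\qquad∎$$

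## Appendix B. Analysis for the upper bounds

We first record the matrix form of the Kiefer–Wolfowitz theorem.

**Lemma 2.** *Let $M$ be a continuous map from a compact set to the positive semidefinite $d\times d$ matrices. There is a finitely supported law $\nu$ such that $M(\theta)\preceq d\,\mathbb E_\nu M$ for all $\theta$.*

*Proof.* Restrict to the sum of the ranges of the matrices. Let $\overline M=\mathbb E_\nu M$ maximize $\log\det$ over their convex hull. The derivative from $\overline M$ towards $M(\theta)$ is nonpositive, so $\operatorname{tr}(\overline M^{-1}M(\theta))\le d$. This implies the claim. ∎

The next lemma is a routine likelihood bound. Its proof is in Appendix B.2.

**Lemma 3.** *Let $z_1,\dots,z_n\in\mathbb B(2)$ be i.i.d. with $\Sigma=\mathbb Ezz^\top$, and let the labels be conditionally independent with $b_i\sim{\rm Bernoulli}(\sigma(\langle z_i,\theta^\star\rangle))$. For $C\ge1$, any maximum likelihood estimate $\widehat\theta$ over $\Theta$ satisfies*
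$$\mathbb E\exp\big(2n\|\widehat\theta-\theta^\star\|_\Sigma^2/\gamma\big)\le4.$$

### B.1 Proof of Theorem 2

**Step 1: the weights and the design.** Sums and products of log-convex functions are log-convex. By induction, each $h_k$ is continuous, log-convex (hence convex) and at least 1. The definition of $q_k$ gives $\Sigma_k\succeq\mathbb E_{\nu_k}[\Sigma/h_k]$ and $\mathbb E_{q_k}h_k\le1+\min h_k$. Therefore
$$\Sigma(\theta)\preceq d\,h_k(\theta)\,\Sigma_k\quad\text{for all }\theta\in\Theta,\qquad\mathbb E_{q_k}h_k\le2h_k(\theta^\star). \tag{19}$$

**Step 2: the true parameter keeps a bounded weight.** Given the earlier phases, the feature differences in phase $k$ are i.i.d. with second moment $\Sigma_k$. Let $H_k=(\mathbb E\,h_k(\theta^\star)^2)^{1/2}$. Lemma 3 and Minkowski's inequality give $H_{k+1}\le2(1+H_k/4)$. Since $H_1=1$,
$$\mathbb E\,h_k(\theta^\star)^2\le16\quad\text{for all }k. \tag{20}$$

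**Step 3: the weights control the gap.** For $a,b\in\Theta$ we have
$$\|a-b\|_{\Sigma_k}^2\le\frac{2\gamma}{n_k}\big(Q_k(a)+Q_k(b)\big)\le\frac{2\gamma}{n_k}e^{Q_k(a)+Q_k(b)}.$$
Also $h_k(a)+h_k(b)\le4(1+h_k(a)/4)(1+h_k(b)/4)$. Multiplying these bounds gives
$$\big(h_k(a)+h_k(b)\big)\|a-b\|_{\Sigma_k}^2\le\frac{8\gamma}{n_k}\,h_{k+1}(a)\,h_{k+1}(b). \tag{21}$$
The segment from $a$ to $b$ lies in $\Theta$. By (4), (19), the convexity of $h_k$ and (21),
$$W(a,b)\le\frac d{4\beta}\big(h_k(a)+h_k(b)\big)\|a-b\|_{\Sigma_k}^2\le\frac{2\gamma d}{\beta n_k}\,h_{k+1}(a)\,h_{k+1}(b). \tag{22}$$

**Step 4: summing over phases.** Apply (22) with $a=\theta^{(t)}\sim q_{k+1}$ and $b=\theta^\star$. By (5), (19) and (20), phase $k+1$ has expected regret at most
$$2n_k\cdot\frac{2\gamma d}{\beta n_k}\cdot2\,\mathbb E\,h_{k+1}(\theta^\star)^2\le\frac{128\gamma d}\beta\lesssim C^2T_\star.$$
This phase starts by time $T$ only if $n_1(2^k-1)<T$. So at most $\log_2(1+T/T_\star)$ phases follow the first. The first phase costs at most $4C\min\{T,n_1\}\lesssim CT_\star\log(1+T/T_\star)$. ∎

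### B.2 Proof of Lemma 3

We use the self-concordance argument of Bach (2010) and the following consequence of Bousquet's (2002) inequality. Let $Z=\sup_f\sum_{i\le n}(f(X_i)-\mathbb Ef)$ for i.i.d. $X_i$ and a separable class containing zero. If $|f|\le U$ and $n\operatorname{Var}f\le V$ throughout the class, then for every $x\ge0$,
$$\mathbb P\big(Z>2\,\mathbb EZ+\sqrt{2Vx}+3Ux\big)\le e^{-x}. \tag{23}$$

Write $s=\langle z,\theta^\star\rangle$, $\widehat\Delta=\widehat\theta-\theta^\star$ and $H=n\,\mathbb E[\sigma'(s)zz^\top]$. By (2), $H\succeq ne^{-2C}\Sigma/4$. Also by (2), for $|t|\le4C$,
$$(\sigma(s+t)-\sigma(s))\,t\ge\sigma'(s)\,|t|\,(1-e^{-|t|})\ge\frac{\sigma'(s)\,t^2}{5C}.$$
For $\Delta\in\Theta-\theta^\star$, define
$$f_\Delta(z,b)=5C\,(b-\sigma(s))\langle z,\Delta\rangle-\sigma'(s)\langle z,\Delta\rangle^2,$$
so that $n\,\mathbb Ef_\Delta=-\|\Delta\|_H^2$.

First-order optimality over the convex set $\Theta$ gives $\sum_i(\sigma(\langle z_i,\widehat\theta\rangle)-b_i)\langle z_i,\widehat\Delta\rangle\le0$. Hence $\sum_if_{\widehat\Delta}(z_i,b_i)\ge0$. Since $f_\Delta$ is concave in $\Delta$ and $f_0=0$, the same inequality holds on the segment from $0$ to $\widehat\Delta$. Consequently, $\|\widehat\Delta\|_H\ge r$ implies
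$$Z_r:=\sup_{\Delta\in\Theta-\theta^\star,\ \|\Delta\|_H\le r}\ \sum_i\big(f_\Delta(z_i,b_i)-\mathbb Ef_\Delta\big)\ge r^2.$$

On this class, $|f_\Delta|\le24C^2$ and $n\,\mathbb Ef_\Delta^2\le29C^2r^2$. The vectors $\sum_i(b_i-\sigma(s_i))z_i$ and $\sum_i\varepsilon_i\sqrt{\sigma'(s_i)}\,z_i$ both have covariance $H$. By Cauchy–Schwarz, the expected supremum of the inner product of either with $\Delta$ is at most $r\sqrt d$.

The linear part of $f_\Delta$ thus contributes at most $5Cr\sqrt d$ to $\mathbb EZ_r$. For the quadratic part, $\sqrt{\sigma'(s)}\langle z,\Delta\rangle$ lies in $[-2C,2C]$, where squaring is $4C$-Lipschitz. By (F3), it contributes at most $8Cr\sqrt d$.

By (23), with probability at least $1-e^{-x}$,
$$Z_r\le26Cr\sqrt d+8Cr\sqrt x+72C^2x.$$
The right side is less than $r^2$ for $r=40C\sqrt{d+x}$. Therefore
$$\mathbb P\big(n\|\widehat\Delta\|_\Sigma^2\ge6400\,C^2e^{2C}(d+x)\big)\le e^{-x}.$$
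So $2n\|\widehat\Delta\|_\Sigma^2/\gamma$ is stochastically dominated by $(1+Y)/2$, where $Y$ is a standard exponential variable. Its exponential has mean at most $2\sqrt e<4$. ∎

### B.3 Proof of Proposition 1

Let $\Sigma(a,b)$ be the second moment of the feature difference under $\frac12(\pi_a+\pi_b)$. With probability $1/2$ the two answers come from different components. By Jensen's inequality,
$$\|a-b\|_{\Sigma(a,b)}^2\ge\tfrac12W(a,b)^2.$$

Run Algorithm 1 over pairs, with $n_k=2^{k-1}$. Apply Lemma 2 to $\Sigma(a,b)/(h_k(a)+h_k(b))$. Keep a sampled pair with probability $1/(h_k(a)+h_k(b))$, and otherwise use two copies of a minimizer of $h_k$. Then $\Sigma(a,b)\preceq d\,(h_k(a)+h_k(b))\Sigma_k$, and the mean of $\frac12(h_k(a)+h_k(b))$ under $q_k$ is at most $2h_k(\theta^\star)$.

Inequalities (20) and (21) hold unchanged. Thus
$$W(a,b)^2\le\frac{16\gamma d}{n_k}\,h_{k+1}(a)\,h_{k+1}(b).$$
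Since $h_{k+1}\ge1$, this gives $W(a,b)\le4\sqrt{\gamma d/n_k}\,h_{k+1}(a)h_{k+1}(b)$.

By (3), $\mathsf{Gap}$ is convex in the policy. So the mixture has gap at most $\frac12(W(a,\theta^\star)+W(b,\theta^\star))$, and phase $k+1$ has expected regret at most $256\sqrt{\gamma dn_k}$. Summing over $n_k\le T$ and adding $4C$ for the first round gives $O(\sqrt{\gamma dT})=O(Ce^Cd\sqrt T)$. ∎
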